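# A Short Proof of Strong Completeness for Partial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial learner must output one correct grammar infinitely often and every other grammar finitely often. Jain and Kinber compared partial learning problems by means of reductions. They showed that a class $\mathcal{STRCOMP}$, built from finite sequences of left r.e. reals, is complete for strong reductions. We give a simpler proof, which also shows that one real per language suffices. The point is that the part of a reduction which translates conjectures back comes for free, provided that the effective coding of languages is one-to-one. The same lemma yields their weak completeness theorem and a characterization of the strongly complete classes.

## 1 Introduction

In Gold's model of learning in the limit [3], a learner reads the elements of a language and has to converge to a grammar for it. Osherson, Stob and Weinstein [8] relaxed this requirement to *partial learning*: exactly one conjecture is to recur infinitely often, and it must be correct. They proved that a single learner then succeeds on all recursively enumerable (r.e.) languages.

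Classes may nevertheless differ in how hard they are to learn. Reductions that measure this were developed for Gold-style learning of functions in [2] and of languages in [7]. Jain and Kinber [4, 5] carried them over to partial learning. A reduction has two parts: an operator $\Theta$ that translates texts, and an operator $\Psi$ that translates sequences of conjectures back.

Our subject is their strong completeness theorem [4, Theorem 12], which says that every partially learnable class is strongly reducible to $\mathcal{STRCOMP}$. Their results on incomplete degrees are not treated here. Theorem numbers and comparisons refer to the conference paper [4]; we have not had access to the full text of the journal version [5].

The proof in [4] writes the least grammar for $L$ into the language $\Theta(L)$. This is delicate, because $\Theta(L)$ must not depend on the text presenting $L$. For each grammar $i$, that proof builds a set of rationals measuring the agreement between $L$ and the language of $i$. These sets are accumulated in columns whose suprema stabilize exactly at the least grammar. The operator $\Psi$ locates that column by tracking which columns "improve" infinitely often, and a padding step removes surplus conjectures.

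We show that no grammar has to be written into $\Theta(L)$. The operator $\Psi$ can try all grammars $e$, generate $\Theta(W_e)$ for itself, and compare it with the conjectures it receives (Lemma 4). So $\Theta$ only has to be one-to-one, and we let it send $L$ to the cut of a single real (Theorem 6). The agreement sets, the sequences of suprema and the analysis of improvements all disappear. The conclusion is also stronger: a subclass of $\mathcal{STRCOMP}$ that is linearly ordered by inclusion is already strongly complete.

Several ingredients are borrowed. The real $V(L)$ below is the one used in [4]. The proof of Lemma 4 adapts the test-and-pad method behind the universal partial learner of [8]; its padding step appears as Proposition 6 in [4], and we prove it in full. Jain, Kinber and Wiehagen [6] used the density of the rationals to obtain a strongly complete class in Gold's model. Coding r.e. sets by cuts of rationals is also known from work on computable reducibility of equivalence relations [1].

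## 2 Preliminaries

We follow [9] for recursion theory and [4] for learning. Let $N=\{0,1,2,\ldots\}$. Let $W_0,W_1,\ldots$ be an acceptable numbering of the class $\mathcal E$ of all r.e. subsets of $N$, and call $e$ a *grammar* for $W_e$. We fix:

- a recursive bijection $\langle\cdot,\cdot\rangle$ from $N\times N$ to $N$;
- a recursive bijection $\mathrm{ntor}$ from $N$ to the rationals in $[0,1]$;
- the canonical list $D_0,D_1,\ldots$ of the finite subsets of $N$;
- a one-to-one recursive function $pad$ with $W_{pad(e,m)}=W_e$.

A family $(A_i)_{i\in N}$ is *uniformly r.e.* if $A_i=W_{f(i)}$ for some recursive $f$. We then write $A_{i,n}$ for the finite part of $A_i$ enumerated within $n$ steps, with $A_{i,0}=\emptyset$. The same notation applies to $W_{e,n}$. A real is *left r.e.* if it is the limit of a nondecreasing recursive sequence of rationals.

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$, and $T[n]$ consists of its first $n$ entries. The set of numbers occurring in a sequence is its *content*, and $T$ is a text *for* $\mathrm{content}(T)$. An infinite sequence of numbers is a *witness* for $L$ if exactly one number occurs in it infinitely often and this number is a grammar for $L$.

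**Definition 1** [8]. A class $\mathcal L$ belongs to **Part** if there is a computable learner $\mathbf M$ such that $\mathbf M(T[0]),\mathbf M(T[1]),\ldots$ is a witness for $L$ whenever $T$ is a text for some $L\in\mathcal L$.

An *operator* is a computable map on finite sequences that preserves the prefix relation and whose output lengths are unbounded along every infinite input. It therefore maps infinite sequences to infinite sequences.

**Definition 2** [4].

(a) $\mathcal L\le^{Weak}_{\mathbf{Part}}\mathcal L'$ if there are operators $\Theta,\Psi$ with the following property. For each text $T$ for each $L\in\mathcal L$, the language $L'=\mathrm{content}(\Theta(T))$ lies in $\mathcal L'$, and $\Psi$ maps every witness for $L'$ to a witness for $L$.

(b) $\mathcal L\le^{Strong}_{\mathbf{Part}}\mathcal L'$ if the operators can be chosen so that, in addition, $L'$ depends only on $L$.

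Whenever $\Theta$ maps all texts for $L$ to texts for one language, we denote that language by $\Theta(L)$.

**Definition 3** [4]. A class is *complete* for one of these reducibilities if it belongs to **Part** and every class in **Part** reduces to it.

The only result we quote from learning theory is that $\mathcal E\in\mathbf{Part}$ [8]. As in [4], it supplies the membership requirement of Definition 3; it plays no part in constructing the reductions. Thus **Part** consists of the subclasses of $\mathcal E$, and such a subclass is complete exactly when $\mathcal E$ reduces to it.

## 3 A Basic Property of Reductions

The following lemma provides the operator $\Psi$ for all of our reductions.

**Lemma 4.** *Let $(A_i)_{i\in N}$ and $(B_i)_{i\in N}$ be uniformly r.e. families such that $B_i=B_j$ implies $A_i=A_j$. Then there is an operator $\Psi$ which, for every $j$, maps every witness for $B_j$ to a witness for $A_j$.*

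*Proof.* Choose a recursive $f$ with $W_{f(i)}=A_i$. Given an input sequence $P$, say that $c=\langle i,p\rangle$ *passes test $n$* if
$$p \text{ occurs at least } n \text{ times in } P,\qquad W_{p,n}\subseteq B_i,\qquad B_{i,n}\subseteq W_p .$$
When these conditions hold, a finite computation reading a finite part of $P$ confirms them. So, by dovetailing, $\Psi$ can list without repetition all pairs $(c,n)$ such that $c$ passes test $n$. On listing $(c,n)$, where $c=\langle i,p\rangle$, it outputs
$$pad(f(i),\langle c,m\rangle),$$
where $m$ is the number of pairs $(c',n')$ with $c'<c$ listed so far. This is a grammar for $A_i$, and it determines $c$ and $m$.

On a finite input of length $t$, we run $t$ steps of this procedure, reading at most one new entry per step. Every $c$ passes test $0$, so the output is infinite for every $P$. Hence $\Psi$ is an operator.

Call $c=\langle i,p\rangle$ *good* if it passes infinitely many tests. This happens exactly when $p$ occurs infinitely often in $P$ and $W_p=B_i$.

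Now let $P$ be a witness for $B_j$, with recurring grammar $p^*$. Then $\langle j,p^*\rangle$ is good. The least good number has the form $c^*=\langle i^*,p^*\rangle$. Since $B_{i^*}=W_{p^*}=B_j$, we have $A_{i^*}=A_j$. There are three kinds of output.

(i) The numbers $c<c^*$ together produce only finitely many outputs, say $m^*$.

(ii) The number $c^*$ produces infinitely many outputs. All but finitely many of them have $m=m^*$.

(iii) For $c>c^*$, the count $m$ includes the pairs $(c^*,n')$ listed so far, so it tends to infinity. Hence $c$ produces each grammar only finitely often.

Thus exactly one grammar occurs infinitely often in $\Psi(P)$, namely $pad(f(i^*),\langle c^*,m^*\rangle)$, and it is a grammar for $A_j$. ∎

## 4 Complete Classes

We begin with weak completeness, which is not needed for the main theorem. Let
$$COINIT_e=\{\langle q,n\rangle: q\ge e,\ n\in N\},\qquad \mathbf{iCOINIT}_*=\{COINIT_e\cup D_s: e,s\in N\}.$$
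Here we keep the operator $\Theta$ of [4] and replace the construction of $\Psi$ by Lemma 4.

**Theorem 5** [4, Theorem 10]. $\mathbf{iCOINIT}_*$ *is $\le^{Weak}_{\mathbf{Part}}$-complete.*

*Proof.* On a text $T$, let $\Theta$ enumerate all $\langle q,n\rangle$ such that some $e\le q$ satisfies
$$W_{e,n}\subseteq\mathrm{content}(T)\quad\text{and}\quad\mathrm{content}(T[n])\subseteq W_e,$$
writing $\#$ while it waits. Suppose $T$ is a text for an r.e. language with least grammar $e$. Then $e$ satisfies the condition for all $n$, and each smaller grammar satisfies it for only finitely many $n$. So $\Theta(T)$ is a text for $COINIT_e\cup D_s$, for some $s$.

Any set $COINIT_e\cup D_s$ determines $e$ as the position of its first infinite column. Hence Lemma 4 applies to $A_{\langle e,s\rangle}=W_e$ and $B_{\langle e,s\rangle}=COINIT_e\cup D_s$, and gives the required $\Psi$. ∎

We turn to the main theorem. The class $\mathcal{STRCOMP}$ of [4] consists of the languages
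$$L_{r_0,\ldots,r_k}=\{\langle i,x\rangle:\mathrm{ntor}(x)<r_{\min(i,k)}\},$$
where $k\in N$ and $r_0\le\cdots\le r_k$ are left r.e. reals. All these languages are r.e. Let $\mathcal{CUT}$ be the subclass given by $k=0$. Its members are
$$L_r=\{\langle i,x\rangle: i\in N,\ \mathrm{ntor}(x)<r\},\qquad r \text{ left r.e.}$$

**Theorem 6.** $\mathcal{CUT}$ *is $\le^{Strong}_{\mathbf{Part}}$-complete. Consequently, so is $\mathcal{STRCOMP}$.*

*Proof.* For $X\subseteq N$, let
$$V(X)=\tfrac14+\sum_{x\in X}4^{-x-1}\ \in\ \left[\tfrac14,\tfrac7{12}\right].$$
We code $X$ by $L_{V(X)}$.

The coding is one-to-one. Indeed, if $X$ and $Y$ first differ at $d$, with $d\in X$, then
$$V(X)-V(Y)\ \ge\ 4^{-d-1}-\sum_{x>d}4^{-x-1}\ >\ 0 .$$
Some rational in $[0,1]$ lies strictly between the two values, so $L_{V(X)}\ne L_{V(Y)}$.

The coding is also effective. If finite sets $F_0\subseteq F_1\subseteq\cdots$ have union $X$, then the rationals $V(F_n)$ are nondecreasing and converge to $V(X)$. Therefore
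$$\mathrm{ntor}(x)<V(X)\iff \mathrm{ntor}(x)<V(F_n)\text{ for some } n. \tag{1}$$
Taking $F_n=W_{e,n}$ shows that $V(W_e)$ is left r.e., and that the languages $B_e=L_{V(W_e)}$ form a uniformly r.e. family in $\mathcal{CUT}$.

After reading $T[n]$, let $\Theta$ append to its output one $\#$ and all $\langle i,x\rangle$ with $i,x<n$ and $\mathrm{ntor}(x)<V(\mathrm{content}(T[n]))$. By (1) with $F_n=\mathrm{content}(T[n])$, this operator maps every text for $W_e$ to a text for $B_e$.

Since the coding is one-to-one, Lemma 4 applies with $A_e=W_e$. It gives an operator $\Psi$ that maps every witness for $B_e$ to a witness for $W_e$. Thus $\mathcal E\le^{Strong}_{\mathbf{Part}}\mathcal{CUT}$. As $\mathcal{CUT}\subseteq\mathcal{STRCOMP}\subseteq\mathcal E$, both classes are complete. ∎

The proof used only that the coding is effective and one-to-one. These two properties characterize strong reducibility from any uniformly r.e. class.

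**Corollary 7.** *Let $\mathcal L=\{A_i:i\in N\}$, where $(A_i)_{i\in N}$ is uniformly r.e., and let $\mathcal L'\subseteq\mathcal E$. Then $\mathcal L\le^{Strong}_{\mathbf{Part}}\mathcal L'$ iff some operator $\Theta$ induces a one-to-one map $L\mapsto\Theta(L)$ from $\mathcal L$ into $\mathcal L'$. In particular, $\mathcal L'$ is $\le^{Strong}_{\mathbf{Part}}$-complete iff some operator induces a one-to-one map from $\mathcal E$ into $\mathcal L'$.*

*Proof.* Suppose $\Theta,\Psi$ form a strong reduction and $\Theta(A_i)=\Theta(A_j)$. Let $P$ be a witness for this r.e. language. Then $\Psi(P)$ is a witness for both $A_i$ and $A_j$, so $A_i=A_j$.

Conversely, suppose $\Theta$ induces a one-to-one map. Running $\Theta$ on a text for $A_i$ computed uniformly from $i$ shows that the family $B_i=\Theta(A_i)$ is uniformly r.e. Lemma 4 now supplies $\Psi$. ∎
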